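# Robin Hood Bidding Games with Aperiodic Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bidding game, two players hold budgets, and an auction decides who moves a token along a graph. In the Robin Hood games of Almagor, Avni and Dafni, a regulator transfers a fraction $\lambda$ of the wealth gap to the poorer player before each auction. For reachability objectives these games have threshold budgets, which can be computed by mixed-integer linear programming. We ask how far this extends when the rate follows a fixed, publicly known schedule.

Thresholds exist under every schedule, but their computability is fragile. We consider schedules that use finitely many rates from $[0,\frac14]$ and have no arbitrarily long runs of $0$ or of $\frac14$. If such a schedule is not almost periodic, then it is undecidable whether a threshold is $0$ or $1$. This happens already when the rate $\frac18$ is waived in the rounds that are perfect squares. For a dense set of rates, those for which a positive integer power of $2-4\lambda$ is an integer, we classify these schedules completely: comparing the thresholds of two vertices is decidable if and only if the schedule is ultimately periodic.

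**Keywords:** Bidding Games, Wealth Regulation, Time-Varying Discounting, Undecidability

## 1 Introduction

A *reachability bidding game* is played by moving a token on a finite graph. Player 1 wants the token to reach a target, and Player 2 wants it not to. The players share a total budget of $1$ and bid for each move. Under *Richman* bidding [8], the higher bid is paid to the other player.

In *Robin Hood bidding games*, introduced by Almagor, Avni and Dafni [2], each auction is preceded by a transfer from the richer player to the poorer one, of $\lambda$ times the difference between their budgets. It is shown in [2] that every vertex has a *threshold*: Player 1 wins with any larger budget and loses with any smaller one. Moreover, the thresholds are the solution of a Mixed-Integer Linear Program (MILP).

A regulator need not use the same rate forever. It may alternate between rates, or occasionally waive the transfer. We model this by a *schedule* $\lambda_0\lambda_1\lambda_2\cdots$ that is known to both players. Redistribution is interpreted in [2] as exponential discounting of the wealth gap, and other forms of discounting are proposed there for study. A schedule is such a form.

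**Example 1.1.** Consider the following game from [2]. The vertex $v_0$ has a self loop and an edge to a vertex $o$, which has edges to a target and to a losing sink. Under the constant rate $\frac14$, the threshold of $v_0$ is $1$. Suppose that the transfer is waived in exactly $j$ rounds. We show in Section 3 that the threshold becomes $\frac12+2^{-j-1}$, however late these rounds are.

Thus a threshold can depend heavily on the remote future, and there is no hope of computing it when the input includes a program for the schedule. We therefore *fix* the schedule, take only the graph as input, and ask which schedules admit an algorithm. Ultimately periodic schedules with algebraic rates do (Section 2). One might expect the same of other simple schedules. For instance, Church's synthesis problem remains decidable in the presence of any sequence with a decidable monadic theory [11], such as the indicator of the squares [5].

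Robin Hood games behave differently. Call a schedule *moderate* if it uses finitely many rates from $[0,\frac14]$ and has no arbitrarily long runs of $0$ or of $\frac14$. In particular, every schedule over finitely many rates in $(0,\frac14)$ is moderate. We prove two lower bounds, both for graphs of out-degree at most $3$.

* Fix a moderate schedule in which some finite pattern recurs infinitely often with unbounded gaps. Then it is undecidable whether a threshold is $0$ or $1$, even when one of the two is promised (Theorem 5.3). So no nontrivial approximation is computable.
* Fix a moderate schedule in which, for each rate $\lambda$, a positive integer power of $2-4\lambda$ is an integer. Such rates are dense in $[0,\frac14]$. Then comparing the thresholds of two vertices is decidable *if and only if* the schedule is ultimately periodic (Theorem 6.4). For example, it is undecidable for the Thue–Morse and Fibonacci schedules over $\{0,\frac14\}$.

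The closest results on bidding games are the NP upper bound of [2], and the coNP upper bound for Richman reachability games with vertex-dependent *charging* [3]. The latter work also gives NP- and coNP-hardness for Rabin and Streett objectives. Time-varying discounting has been studied in Markov decision processes, where computing an equilibrium is EXPTIME-hard [7]. There, the discount sequence is part of the input.

We use several known ideas. Counter programs are simulated by value iteration in [4], where subtraction is removed using an offset, following [1]. Saturated linear recurrences simulate Turing machines [12], and an extremal fixed point can perform a one-dimensional search [6]. The difficulty here is that thresholds are defined backwards from infinity, so there is no time at which to initialize a machine. In Section 5 we let a rare pattern of the schedule restart the machine. In Section 6 the schedule has no rare pattern, and we make the greatest fixed point search for a pattern that is sparse enough for the machine to finish.

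## 2 Preliminaries

A *game* is $\mathcal G=\langle V,E,T\rangle$, where $(V,E)$ is a finite directed graph and $T$ is a set of sinks, the *targets*. We write $\Gamma(v)$ for the set of successors of $v$. A *schedule* is a sequence of *rates* $\lambda_t\in[0,\frac12)$, for $t\ge0$. When Player 1 has budget $x$, Player 2 has $1-x$. Round $t$ has three phases:

1. The budget $x$ is replaced by $\mathfrak R_t(x)=(1-2\lambda_t)x+\lambda_t$.
2. The players bid simultaneously within their budgets. The higher bidder pays their bid to the opponent. Player 1 wins ties.
3. The winner of the auction moves the token to a successor.

A play ends if it reaches a sink, and Player 1 wins it if and only if it reaches $T$. Strategies may depend on the history. The *threshold* $\mathsf{Th}_t(v)\in[0,1]$ is the number such that, from $v$ at the beginning of round $t$, Player 1 has a winning strategy if $x>\mathsf{Th}_t(v)$, and Player 2 has one if $x<\mathsf{Th}_t(v)$. We write $\mathsf{Th}=\mathsf{Th}_0$.

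Functions $f_t\colon V\to[0,1]$, for $t\ge 0$, satisfy the *average property* if they are $0$ on $T$, are $1$ on the other sinks, and at every non-sink $v$ satisfy
$$f_t(v)=\max\Big(0,\min\Big(1,\mathfrak R_t^{-1}\Big(\frac{a+b}2\Big)\Big)\Big),\qquad a=\min_{\Gamma(v)}f_{t+1},\quad b=\max_{\Gamma(v)}f_{t+1}.\tag{1}$$
The existence proof of [2] carries over to schedules.

**Proposition 2.1.** *Under every schedule, thresholds exist, and they form the greatest solution of the average property.*

*Proof.* For $t\ge n$, let $f^n_t$ be $0$ on $T$ and $1$ elsewhere. Define $f^n_t$ for $t<n$ by the average property. Since (1) is monotone and continuous in $f_{t+1}$, the functions $f^n$ decrease to a solution $f$ that dominates every solution.

Suppose that (1) holds at $(t,v)$. If $x>f_t(v)$, then $\mathfrak R_t(x)>\frac{a+b}2$, so Player 1 can bid $\frac{b-a}2$. If she wins, she has more than $a$ and moves to a successor of value $a$. Otherwise she has more than $b$. In both cases her budget stays above $f$. If $x<f_t(v)$, the same bid by Player 2 keeps her budget below $f$.

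In the latter case the play never reaches $T$, where $f=0$. In the former case, $x>f^n_t(v)$ for some $n\ge t$. Applying the same argument to $f^n$, Player 1 avoids all vertices of value $1$, and so reaches $T$ by time $n$. ∎

These strategies move to a successor of least or greatest threshold. Accordingly, the *comparison problem* of a fixed schedule asks, given a game and vertices $u,v$, whether $\mathsf{Th}(u)\le\mathsf{Th}(v)$. A sequence is *ultimately periodic* if one of its suffixes is periodic.

**Proposition 2.2.** *For an ultimately periodic schedule with algebraic rates, thresholds can be computed exactly and the comparison problem is decidable.*

*Proof.* The function $\mathsf{Th}_t$ depends only on $\lambda_t\lambda_{t+1}\cdots$. If the schedule has period $p$ from time $n$, then $\mathsf{Th}_{n+p}=\mathsf{Th}_n$. Hence the thresholds are the greatest solution of the finite system obtained by identifying $f_{n+p}$ with $f_n$. This solution can be computed in the first-order theory of the reals. For rational rates, the MILP encoding of [2] also applies. ∎

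A sequence over a finite alphabet is *almost periodic* if every word that occurs in it infinitely often does so with bounded gaps. We use the following theorem of Muchnik, Semenov and Ushakov.

**Theorem 2.3** ([10]). *If a deterministic finite-state transducer reads an almost periodic sequence and its output is infinite, then the output is almost periodic.*

Let $s_t=2-4\lambda_t$. A schedule over a finite set $\Lambda\subseteq[0,\frac14]$ has $1\le s_t\le2$. It is moderate exactly when there is an integer $K$ such that
$$2\le s_ts_{t+1}\cdots s_{t+K-1}\le2^{K-1}\qquad\text{for all }t,\tag{2}$$
in which case we call it *$K$-moderate*. A rate $\lambda$ is *radical* if $(2-4\lambda)^k$ is an integer for some integer $k\ge1$.

For $b\ge0$ we write $[x]_b=\max(-b,\min(b,x))$ and call this *clipping*. It is applied to vectors coordinatewise. All norms are $\ell_1$ norms.

## 3 An Example and a Change of Units

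In this section we rewrite the average property so that the schedule appears only in the values of sinks and in the clipping. Let $P_0=1$ and $P_{t+1}=P_t/s_t$. The *present value* of $v$ at time $t$ is
$$Y_t(v)=P_t\,(2f_t(v)-1).$$
Since $2\mathfrak R_t^{-1}(x)-1=(2x-1)/(1-2\lambda_t)$, Equation (1) becomes
$$Y_t(v)=\Big[\max_{\Gamma(v)}Y_{t+1}+\min_{\Gamma(v)}Y_{t+1}\Big]_{P_t}.\tag{3}$$

All our games have a target $\bot$, of value $-P_t$, and a losing sink $\top$, of value $P_t$. They also have a vertex $o$ with successors $\top$ and $\bot$, whose value is $0$.

In Example 1.1, the equation at $v_0$ is $Y_t(v_0)=[Y_{t+1}(v_0)]_{P_t}$. The sequence $P_t$ is non-increasing, so the greatest solution is $\lim_tP_t$. The rate $\frac14$ leaves $P_t$ unchanged and the rate $0$ halves it. Hence $Y_0(v_0)=2^{-j}$, as claimed.

**Remark 3.1.** Our lower bounds need some upper limit on the rates. If all rates are at least $\frac14$, then $s_t\le1$. Starting from values $Y_{t+1}/P_{t+1}\in\{-1,0,1\}$, Equation (3) makes $Y_t/P_t$ the sign of a sum of two such values. The functions $f^n$, and hence the thresholds, then do not depend on the schedule.

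## 4 Computing with Thresholds

In this section we show that thresholds can follow a wide class of monotone recurrences. We build gates in Section 4.1, use them to read the schedule in Section 4.2, and combine the two in Section 4.3.

Fix $\Lambda$ and $K$. All constructions are effective, have out-degree at most $3$, and work simultaneously for all $K$-moderate schedules over $\Lambda$. For these schedules,
$$P_t/2\le P_{t+1}\le P_t\qquad\text{and}\qquad P_{t+K}\le P_t/2.$$

### 4.1 Gates

A *delay* of $v$ is a vertex with successors $v$ and $o$. Its value at time $t$ is $Y_{t+1}(v)$. Delaying the sinks $j$ times gives vertices of values $\pm P_{t+j}$.

A *doubler* is a vertex with a single successor. It multiplies the ratio $Y/P$ by $2/s_t\ge1$ and clips it to $[-1,1]$. By (2), a chain of at least $jK$ doublers turns a ratio of absolute value at least $2^{-j}$ into its sign, and it leaves $0$ unchanged.

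A *term* is built from variables and $0$ using $+$, $-$, $\max$ and $\min$. It defines a positively homogeneous Lipschitz function. A term is *monotone* if it does not use $-$. In measuring its *depth*, a sum counts $1$, and a maximum or minimum counts $2$.

**Lemma 4.1.** *Given a monotone term $\tau$ of depth at most $n$ and vertices $v_1,\dots,v_d$, we can add an acyclic set of vertices, with an output $g$, such that under (3)*
$$Y_t(g)=\tau(Y_{t+n}(v_1),\dots,Y_{t+n}(v_d))$$
*whenever all subterms have absolute value at most $2^{-K}P_{t+n}$ at these arguments.*

*Proof.* We implement each operation by a gate, and insert delays so that all paths from $g$ to the inputs have length $n$. A sum is a vertex whose successors are the two arguments. It is not clipped, by the assumed bound.

Consider a maximum evaluated at time $t'\le t+n-2$, whose arguments have values $a,b$ at time $t'+2$. Let $p=P_{t'+2+K}$. Then $|a|,|b|\le p$ and $2p\le P_{t'+2}$. Take a vertex whose successors are the two arguments and the $K$-fold delay of $\bot$. Its value at time $t'+1$ is $\max(a,b)-p$, with no clipping. Adding the $(K+1)$-fold delay of $\top$ gives $\max(a,b)$ at time $t'$. For a minimum, exchange the sinks. ∎

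### 4.2 Reading the Schedule

**Lemma 4.2.** *Let $U\subseteq\Lambda^n$. For every sufficiently large $L$, there is an acyclic game with vertices $g^+,g^-$ such that $Y_t(g^\pm)=\pm P_t$ if $\lambda_{t+L}\cdots\lambda_{t+L+n-1}\in U$, and $Y_t(g^\pm)=0$ otherwise.*

*Proof.* For each $\lambda\in\Lambda$, choose positive integers $\alpha,\beta,q$ such that $q(2-4\lambda)\in[\alpha+1,\beta-1]$, while $q(2-4\lambda')\notin[\alpha,\beta]$ for the other rates $\lambda'$. Then
$$\min(qP_j-\alpha P_{j+1},\ \beta P_{j+1}-qP_j)=P_{j+1}\min(qs_j-\alpha,\ \beta-qs_j)$$
is at least $P_{j+1}$ if $\lambda_j=\lambda$, and is negative otherwise. Take minima over the positions of a word, and then the maximum of $0$ and these minima over the words of $U$. We obtain a monotone term in $\pm P_j,\dots,\pm P_{j+n}$. It is at least $P_{j+n}$ if the word at position $j$ is in $U$, and is $0$ otherwise.

Feed this term with delayed sinks. If the delays are long enough, the bound in Lemma 4.1 holds. The output at time $t$ is then the term with $j=t+L_1$, for a constant $L_1$. When nonzero, it is at least $2^{-L_1-n}P_t$. For $L-L_1\ge K(L_1+n)$, a chain of $L-L_1$ doublers gives $g^+$. Exchanging the sinks gives $g^-$. ∎

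We call such a pair of vertices a *sensor* for $U$ with lag $L$.

### 4.3 Recurrences

**Lemma 4.3.** *Let $\mathcal T$ be a finite set of monotone terms in $x_1,\dots,x_d,c^+,c^-$, and let $B$ be a positive integer. The following holds for every sufficiently large $D$.*

*Suppose that for each $i\le d$ and $u\in\Lambda^{2D}$ we are given terms $\tau_{i,u},\tau'_{i,u}\in\mathcal T$ and an integer $0\le A_{i,u}\le2^D/D^2$. Then we can construct an integer $L$ and a game with vertices $r_1,\dots,r_d$, called registers, with the following property. If $Y$ is the present value of the thresholds, then $X_t(i)=Y_t(r_i)/P_{t+L}$ is the greatest solution of*
$$X_t(i)=\gamma_t\cdot\big(A_{i,u}\tau'_{i,u}+\tau_{i,u}\big)\big([X_{t+D}]_B,\,1,\,-1\big),\tag{4}$$
*where $\gamma_t=P_{t+L+D}/P_{t+L}$, and $u=\lambda_{t+L}\cdots\lambda_{t+L+2D-1}$ is the window of time $t$.*

*Proof.* Let $p=P_{t+L+D}$. For each $i$ we write one monotone term. Its inputs are the values at time $t+D$ of the registers, of the $L$-fold delayed sinks (namely $\pm p$), and of sensors with lag $L-D$.

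A sensor supplies $\pm b$, where $b$ is $0$ or $P_{t+D}$ according to any chosen property of $u$. The expression $[x]_b$ is a monotone term in $x,b,-b$. For $|x|\le P_{t+D}$ it acts as a switch, returning either $0$ or $x$. The term proceeds as follows.

1. Compute $x_j=[Y_{t+D}(r_j)]_{Bp}$, and evaluate all terms of $\mathcal T$ at $(x,p,-p)$.
2. Select $\tau_{i,u}$ and $\tau'_{i,u}$ using switches and sums.
3. For each $0\le j\le D-2\log_2D$, switch $\tau'_{i,u}$ according to the $j$-th bit of $A_{i,u}$, and double the result $j$ times.
4. Add these results and $\tau_{i,u}$ in a balanced tree.

The depth is at most $D-\log_2D+C_1$, and every subterm has absolute value at most $\max(P_{t+D},C_12^Dp)$, where $C_1$ depends only on $\mathcal T$ and $B$. For large $D$ the depth is at most $n=D-K^2-1$. Choose $L$ so large that the sensors exist and $C_12^Dp\le P_{t+D}$ for all $t$.

Delay all inputs $K^2$ times, apply Lemma 4.1, and let $r_i$ be a delay of the output. The required bound holds because $P_{t+D}\le2^{-K}P_{t+1+n}$.

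Every cycle passes through a register. Hence any values $Y_t(r_i)\in[-P_t,P_t]$ determine the values of the remaining vertices. By homogeneity, Equation (3) at $r_i$ is then exactly (4). Every solution of (4) lies in this range, since it satisfies $|X_t(i)|P_{t+L}\le C_12^Dp$. So the solutions of (4) are precisely the rescaled restrictions of the solutions of (3), and Proposition 2.1 completes the proof. ∎

We always take $D$ to be a multiple of $K$. Then (2) gives
$$2^{D/K}\le1/\gamma_t\le2^{D-D/K}.\tag{5}$$
Note that the terms are chosen before $D$, so $\gamma_t$ can be made small compared with their Lipschitz constants. We use three standard facts.

**(F1)** The greatest solution of (4) is the limit of iterating its right-hand side from a large constant. Thus, increasing the right-hand side cannot decrease it. Also, call a set of unknowns *closed* if their equations involve no other unknowns. On a closed set, the greatest solution restricts to the greatest solution of the subsystem.

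**(F2)** Let $G_m$ be $\frac12$-Lipschitz maps with $\sup_m\|G_m(0)\|<\infty$. Then $z_m=G_m(z_{m+1})$ has a unique bounded solution. It has norm at most $2\sup_m\|G_m(0)\|$, and it is the limit of backward iterations started from $0$ at later and later indices.

**(F3)** Every term $\psi(z)$ has a monotone version $\psi^\sharp(z^+,z^-)$ with $\psi^\sharp(z,-z)=\psi(z)$. To obtain it, push all minus signs to the variables, and replace $z$ by $z^+$ and $-z$ by $z^-$.

## 5 Schedules That Are Not Almost Periodic

We reduce from the halting problem for two-counter machines started with empty counters [9]. We may assume that a machine empties its counters before halting.

### 5.1 A Restartable Machine

Encode a configuration of a machine $M$ as a vector $w$, consisting of the two counters and an indicator $q_i$ for each state. One step of $M$ is computed by the following tuple of terms $\Psi$.

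* An increment at state $i$ sends the amount $q_i$ to the next state, and adds $q_i$ to the counter.
* A test-and-decrement of counter $y$ at state $i$ sends $\min(q_i,y)$ to its nonzero branch, and subtracts this amount from $y$. It sends $q_i-\min(q_i,y)$ to its zero branch.
* The halting state sends nothing.

The new indicator of a state is the total amount sent to it. Let $w^{(0)}$ be the initial configuration and let $w^{(n+1)}=\Psi(w^{(n)})$. If $M$ halts after $h$ steps, then $w^{(h)}_{\rm halt}=1$ and $w^{(h+1)}=0$.

We add an input $\sigma\ge0$ that restarts the machine at scale $\sigma$. A weak restart may corrupt the configuration, so we also keep an error bound $\delta$. Let $C$ be an integer larger than both the dimension of $w$ and a Lipschitz constant of $\Psi$. For $z=(w,\delta)$, let $\rho=\Psi(w)-[\Psi(w)]_\sigma$, and define
$$H(z,\sigma)=\big(\rho+\sigma w^{(0)},\ \min(\|\rho\|,\,C\delta+C\sigma)\big),\qquad \mathrm{out}(z)=\max(0,w_{\rm halt}-\delta).$$
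Both are given by terms.

**Lemma 5.1.** *Let $\sigma_m\ge0$ be bounded, and let $\gamma_m>0$ be small enough that $\gamma_mH$ is $\frac12$-Lipschitz. Let $z_m=(w_m,\delta_m)$ be the bounded solution of $z_m=\gamma_mH(z_{m+1},\sigma_m)$.*

1. *If $M$ does not halt, then $\mathrm{out}(z_m)=0$ for all $m$.*
2. *If $\|\Psi(w_{m+1})\|\le\sigma_m$ and $\sigma_{m-1}=\dots=\sigma_{m-n}=0$, then $z_{m-n}=(\gamma_{m-n}\cdots\gamma_m\sigma_mw^{(n)},0)$.*

*Proof.* Let $\mathcal C=\{\kappa w^{(n)}\mid\kappa\ge0,\ n\ge0\}$. By homogeneity, $\Psi(\mathcal C)\subseteq\mathcal C$. Consider the condition $\operatorname{dist}(w,\mathcal C)\le\delta$. It defines a closed set that contains $0$ and is invariant under positive scaling.

The condition is also preserved by $H(\cdot,\sigma)$. Indeed, $\rho+\sigma w^{(0)}$ is within $\|\rho\|$ of $\sigma w^{(0)}\in\mathcal C$. It is also within $C\sigma$ of $\Psi(w)$, whose distance from $\mathcal C$ is at most $C\delta$. By (F2), every $z_m$ satisfies the condition.

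If $M$ does not halt, the halting coordinate vanishes on $\mathcal C$. Hence $w_{\rm halt}\le\delta$, which proves Item 1. In Item 2 we have $\rho=0$ at index $m$, and $\delta_{m+1}\ge0$. So $z_m=(\gamma_m\sigma_mw^{(0)},0)$. The claim follows from $H((w,0),0)=(\Psi(w),0)$. ∎

### 5.2 The Reduction

Intuitively, each occurrence of a word $\mu$ in the schedule restarts the machine, which then runs towards earlier times. If it halts before the next restart, it emits a tiny signal. A further register amplifies this signal on its way to time $0$.

**Proposition 5.2.** *Fix $\Lambda$, $K$ and a nonempty word $\mu$ over $\Lambda$. Given $M$, we can construct a game with a vertex $v_0$ such that the following hold for $K$-moderate schedules over $\Lambda$.*

1. *If $M$ does not halt, then $\mathsf{Th}(v_0)=1$.*
2. *If $M$ halts, there is an $n$, independent of the schedule, such that $\mathsf{Th}(v_0)=0$ whenever $\mu$ occurs at some position $t\ge n$ and at none of the positions $t-n,\dots,t-1$.*

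*Proof.* Take $D\ge|\mu|$ large. Let $\sigma_t=1$ if an occurrence of $\mu$ starts in the first half of the window of time $t$, and let $\sigma_t=0$ otherwise. Let $A=2^{D-D/K+1}$. Then $\gamma_tA\ge2$ by (5), and $A\le2^D/D^2$ for large $D$. Apply Lemma 4.3 with $B=1$ to the system
$$z^\pm_t=\gamma_t(\pm H)^\sharp(z^+,z^-,\sigma_t,-\sigma_t),\qquad F_t=\gamma_t\big(A\min(0,F)+(-\mathrm{out})^\sharp(z^+,z^-)\big),$$
where the registers on the right are taken at time $t+D$ and clipped.

Let $z_t=\gamma_tH(z_{t+D},\sigma_t)$ be the bounded solution, obtained separately in each residue class modulo $D$. For large $D$, (F2) gives $\|z_t\|\le1/C$. So $(z,-z)$ solves the equations for $z^\pm$ with no clipping. Those equations are also contracting, and all their solutions are bounded, so this is their only solution. Moreover, $\|\Psi(w_t)\|\le1$, so every $\sigma_t=1$ causes a restart as in Lemma 5.1(2). The last equation becomes
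$$F_t=\gamma_tA\min(0,[F_{t+D}]_1)-\gamma_t\,\mathrm{out}(z_{t+D}).$$
In particular, $F_t\le0$ and $|F_t|\ge2\min(1,|F_{t+D}|)$.

Let $t_0=K(L+K+1)+1$ and $t_m=t_0+mD$. If $M$ does not halt, then $\mathrm{out}$ vanishes, and the greatest solution is $F=0$.

Suppose that $M$ halts after $h$ steps. For large $n$, the hypothesis of Item 2 gives an index $m\ge h+1+D(h+2)$ with $\sigma_{t_m}=1$ and $\sigma_{t_{m-1}}=\dots=\sigma_{t_{m-h}}=0$. Since $\gamma_t\ge2^{-D}$, Lemma 5.1(2) gives $\mathrm{out}(z_{t_{m-h}})\ge2^{-D(h+1)}$. Hence $|F_{t_{m-h-1}}|\ge2^{-D(h+2)}$, and repeated doubling yields $F_{t_0}\le-1$.

Thus, at time $t_0$, the register of $F$ has present value $0$ in the first case, and at most $-P_{t_0+L}\le-2P_{t_0+L+K}$ in the second. Add a vertex whose successors are this register and the $(L+K)$-fold delay of $\top$. Its value at time $t_0-1$ is positive in the first case and negative in the second. In both cases its absolute value is at least $P_{t_0+L+K}\ge2^{-(L+K+1)}P_{t_0-1}$. Let $v_0$ start a chain of $t_0-1$ doublers leading to this vertex. Then $Y_0(v_0)$ is $1$ in the first case and $-1$ in the second. ∎

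**Theorem 5.3.** *Fix a moderate schedule that is not almost periodic. Given a game of out-degree at most $3$ and a vertex $v_0$ with $\mathsf{Th}(v_0)\in\{0,1\}$, it is undecidable whether $\mathsf{Th}(v_0)=0$.*

*Proof.* Some word $\mu$ occurs infinitely often with unbounded gaps. The hypothesis of Proposition 5.2(2) then holds for every $n$. ∎

The theorem applies to the rate $\frac18$ waived at the perfect squares, or at the powers of two. It also applies to almost every schedule over a finite set of at least two rates in $(0,\frac14)$, under the uniform measure. For deviations from a constant rate we obtain the following.

**Corollary 5.4.** *Let $\lambda\ne\lambda'$ be rational rates in $(0,\frac14)$.*

1. *Fix a set $Z\subseteq\mathbb N$ of density zero, and use $\lambda'$ in the rounds of $Z$ and $\lambda$ in the others. There is an algorithm computing thresholds if and only if $Z$ is finite.*
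2. *Given a game and a vertex $v_0$, it is undecidable whether there is a round such that using $\lambda'$ in that round, and $\lambda$ in all others, gives $\mathsf{Th}(v_0)=0$.*

*Proof.* An infinite set of density zero has unbounded gaps, so Item 1 follows from Theorem 5.3 and Proposition 2.2. The schedules in Item 2 are $K$-moderate for a common $K$, so Proposition 5.2 applies with $\mu=\lambda'$. ∎

## 6 Almost Periodic Schedules

In an almost periodic schedule, a fixed recurring word restarts the machine too often. However, if the schedule is not ultimately periodic, there are words whose occurrences are as far apart as we wish. We cannot hardwire a suitable word, since the halting time is unknown. We let the game find one.

Intuitively, we encode the future of the schedule as a number $\xi_m$, and restart the machine whenever $\xi_m$ falls below a level $S$ held in a register. If a restart interrupts a running computation, the level is lowered. A machine that never halts thus drives the level down to $\liminf\xi_m$ or below. A halting machine allows a slightly higher level, at which restarts are far enough apart.

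This requires a register that can keep its value exactly, and this is where we use radical rates. Section 6.1 provides such registers, Section 6.2 builds the game, and Section 6.3 analyzes it.

### 6.1 Registers That Keep Their Value

Assume that $(2-4\lambda)^k$ is an integer for all $\lambda\in\Lambda$. For $\nu\colon\Lambda\to\mathbb N$, let $\theta(\nu)=\prod_{\lambda}(2-4\lambda)^{\nu(\lambda)}$. A *phase* is a map $\varphi\colon\Lambda\to\{0,\dots,k-1\}$. It satisfies $1\le\theta(\varphi)\le\Theta$, where $\Theta=2^{k|\Lambda|}$.

A *letter* is a triple $e=(\varphi,\nu,\lambda)$ consisting of a phase, a count vector and a rate. We require $\nu$ to have sum $D$ and to satisfy $2^{D/K}\le\theta(\nu)\le2^{D-D/K}$. For such a letter, define
$$\varphi'=(\varphi+\nu)\bmod k,\qquad N(e)=\theta(\varphi+\nu-\varphi'),\qquad c(e)=1/\theta(\varphi').$$
The exponents in $N(e)$ are multiples of $k$, so $N(e)$ is an *integer*. Moreover,
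$$2^{D/K}/\Theta\le N(e)\le\Theta\,2^{D-D/K},\qquad 1/\Theta\le c(e)\le1.\tag{6}$$
The set $\Sigma$ of letters has size polynomial in $D$.

Given $L$ and a starting time $t_0$, let $t_m=t_0+mD$. The $m$-th *block* is $\lambda_{t_m+L}\cdots\lambda_{t_m+L+D-1}$. Let $e_m$ consist of a phase $\varphi_m$, the numbers of occurrences of the rates in this block, and the first rate of the block. Here $\varphi_0=0$ and $\varphi_{m+1}=\varphi_m'$. We write $N_m=N(e_m)$ and $c_m=c(e_m)$.

**Lemma 6.1.** *Let $\mathcal T$ and $B$ be as in Lemma 4.3, and let $D$ be sufficiently large. Suppose that terms $\tau_{i,e},\tau'_{i,e}\in\mathcal T$ and integers $0\le A_{i,e}\le2^D/D^2$ are given for all $i\le d$ and $e\in\Sigma$. We can construct $L$ and a game with vertices $r_i$ such that, for every $t_0$, the greatest solution of*
$$N_mX_m(i)=\big(A_{i,e_m}\tau'_{i,e_m}+\tau_{i,e_m}\big)\big([X_{m+1}]_{Bc_m},\,c_m,\,-c_m\big)\tag{7}$$
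*satisfies $X_0(i)=Y_{t_0}(r_i)/P_{t_0+L}$, where $Y$ is the present value of the thresholds.*

*Proof.* Apply Lemma 4.3 with a register for each pair $(i,\varphi)$. The phase $\varphi$ and the first half of a window determine a letter $e$. For this register and window, use the data of $(i,e)$, reading the variable $x_j$ from register $(j,\varphi')$. Windows that yield no letter never occur, by (5), and are given the term $0$.

The unknowns $(i,\varphi_m)$ at the times $t_m$ form a closed set. Divide each by $\theta(\varphi_m)$. Since $\gamma_{t_m}=\theta(\varphi_m)/(N_m\theta(\varphi_{m+1}))$, homogeneity turns (4) into (7). Take $r_i$ to be register $(i,0)$, and apply (F1). ∎

As $N_m$ is an integer, it can be used as a multiplier in (7). In particular, the equation $N_mX_m=N_mX_{m+1}$ is available.

We now encode sequences of letters. Let $\iota$ number the letters from $1$ to $J=|\Sigma|$, and define
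$$n(e)=\Big\lceil\frac{\iota(e)N(e)}{2J\,c(e)}\Big\rceil,\qquad g_e(x)=\frac{x+n(e)c(e)}{N(e)}.$$
The map $g_e$ sends $[0,1]$ into $\big[\frac{\iota(e)}{2J},\frac{\iota(e)}{2J}+\frac2{N(e)}\big]$. For large $D$, (6) gives $N(e)>4J$, so these intervals are disjoint and lie in $[0,1]$. It also gives $N(e),n(e)\le2^D/D^2$. Consequently, the rule $\xi(e\mathbf x)=g_e(\xi(\mathbf x))$ defines a continuous injection $\xi\colon\Sigma^\omega\to[0,1]$. We write $\xi_m=\xi(e_me_{m+1}\cdots)$.

### 6.2 Searching for a Sparse Pattern

For $\chi\in\{0,1\}$, consider the following system in the unknowns $z_m,a_m,S_m$:
$$\begin{aligned}
N_mz_m&=H(z_{m+1},\sigma_m),\\
N_ma_m&=\max\big(0,\,a_{m+1}-\chi\cdot\mathrm{out}(z_{m+1})\big)+\sigma_m,\\
N_mS_m&=N_mS_{m+1}-\pi_m,
\end{aligned}\tag{8}$$
where
$$\begin{aligned}
\sigma_m&=\max(0,S_{m+1}-\xi_{m+1}),\\
\pi_m&=\max(0,\min(\sigma_m,a_{m+1}))+\max(0,S_{m+1}-2\Theta c_m).
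\end{aligned}$$

The variable $a$ records unfinished computations. When $\chi=1$, halting clears this record. When $\chi=0$, halting is ignored, and this copy serves as a reference. The first part of the penalty $\pi$ is charged for interruptions, and the second keeps $S$ away from the clipping range.

A solution of (8) on a tail $m\ge m_0$ is *admissible* if it is bounded and $0\le S_m\le2\Theta$. The system is not monotone, so Lemma 6.1 does not apply to it directly. We store the other variables relative to $S$, which acts as an offset in the sense of [1, 4].

**Lemma 6.2.** *Given $M$, we can construct $D$, $L$ and a game with vertices $r^0,r^1$ as follows. For every $t_0$ and $\chi\in\{0,1\}$, System (8) has an admissible solution on $m\ge0$, with last component $S^\chi$, such that:*

1. *$S^\chi_0=Y_{t_0}(r^\chi)/P_{t_0+L}$, where $Y$ is the present value of the thresholds.*
2. *Every admissible solution on a tail, with the same $\chi$, satisfies $S_m\le S^\chi_m$ on that tail.*
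3. *If $S^1_m>S^0_m$ for some $m$, then $S^1_0>S^0_0$.*

*Proof.* For each $\chi$ we use registers $S,\xi^+,\xi^-$ and $R^+,R^-,R^a$. The last three are intended to hold $S+z$, $S-z$ and $S-a$, where $S$ is added to every coordinate.

*The equations.* Let $\alpha$ be the right-hand side of the equation for $a$. After substituting the definition of $\sigma$, each of $\pi,H,\alpha$ is given by terms in $z,a,S,\xi,c$. In $(-\pi)^\sharp$, $(\pm H)^\sharp$ and $(-\alpha)^\sharp$, the variable $a$ appears only as $a^-$. For $\psi\in\{-\pi,\pm H,-\alpha\}$, obtain $\psi^*$ from $\psi^\sharp$ by substituting
$$z^\pm\mapsto R^\pm-S,\qquad a^-\mapsto R^a-S,\qquad S^\pm\mapsto\pm S.$$

For every sufficiently large integer $W$, the function $\psi^*+WS$ is given by a monotone term. This follows by induction on $\psi^\sharp$. It holds for variables with $W\ge1$. For a sum, add the two values of $W$. For a maximum or minimum, use a common value of $W$ in both arguments.

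The equations of the registers are
$$\begin{aligned}
N_mS_m&=N_mS+(-\pi)^*,\\
N_mR^\pm_m&=N_mS+(-\pi)^*+(\pm H)^*,\\
N_mR^a_m&=N_mS+(-\pi)^*+(-\alpha)^*,\\
N_m\xi^\pm_m&=n(e_m)c^\pm+\xi^\pm.
\end{aligned}\tag{9}$$
On the right, $c^\pm=\pm c_m$, and the registers are taken at index $m+1$ and clipped at $Bc_m$. We take $B=4\Theta^2$, so that $Bc_m\ge4\Theta$.

For a fixed $W$, each of the first three right-hand sides is $(N_m-W)S$ plus a monotone term independent of $D$. For large $D$ we have $N_m>W$. So Lemma 6.1 applies, to both copies at once. Let $r^\chi$ be the vertex of $S$ in copy $\chi$, and let $S^\chi$ be its component in the greatest solution of (9). Item 1 holds by construction. By (F2), $\xi^\pm_m=\pm\xi_m$.

*Admissible solutions solve (9).* In an admissible solution, $\sigma_m\le2\Theta$. For large $D$, (F2) then gives $\|z_m\|,|a_m|\le1$. So the intended register values are not clipped, and they solve (9). A tail is a closed set of unknowns, so (F1) gives Item 2. The zero solution of (8) is admissible, since $\xi_m\ge0$. Hence $S^\chi_m\ge0$.

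*The greatest solution of (9) is admissible.* Omit $\chi$, and let $\tilde S=\min(S_{m+1},Bc_m)$. Whatever the other registers hold, $(-\pi)^*\le-\max(0,\tilde S-2\Theta)$. Therefore
$$S_m\le\tilde S-\max(0,\tilde S-2\Theta)/N_m.$$
So $S_m$ is non-decreasing in $m$ and is at most $B$. If it ever exceeded $2\Theta$, all later increments would be bounded below by a positive constant, which is impossible. Thus $0\le S_m\le2\Theta$, and $S$ is never clipped.

Subtract the first equation of (9) from the next two. The arguments on the right are bounded by $B$, so for large $D$ all coordinates of $R^\pm_m-S_m$ and $R^a_m-S_m$ lie in $[-1,1]$. Hence these registers are not clipped either. It follows that, for the given sequence $S$, the differences satisfy the recurrence defined by $H^\sharp/N_m$, $(-H)^\sharp/N_m$ and $(-\alpha)^\sharp/N_m$. This recurrence is contracting for large $D$.

Let $(z,a)$ be the bounded solution of the first two equations of (8), for the same sequence $S$. Then $(z,-z,-a)$ is a bounded solution of that recurrence, so it equals the differences. The first equation of (9) now becomes the last equation of (8), as required.

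*Comparing the copies.* Since $\mathrm{out}^\sharp\ge0$, the right-hand side of (9) for $\chi=1$ is at least that for $\chi=0$. By (F1), the greatest solutions are ordered in the same way. In both copies, $N_mS_m$ equals $(N_m-W)S_{m+1}$ plus the same monotone term. Since $N_m>W$, the inequality $S^1_{m+1}>S^0_{m+1}$ implies $S^1_m>S^0_m$. This proves Item 3. ∎

### 6.3 The Classification

**Lemma 6.3.** *If $M$ does not halt, then $S^1_0=S^0_0$. If $M$ halts, and $\mathbf e=e_0e_1\cdots$ is almost periodic but not ultimately periodic, then $S^1_0>S^0_0$.*

*Proof.* Suppose that $M$ does not halt. By Lemma 5.1(1), with $\gamma_m=1/N_m$, the value $\mathrm{out}(z_m)$ vanishes in every admissible solution. The two systems therefore have the same admissible solutions, and Lemma 6.2(2) gives $S^1=S^0$.

Now suppose that $M$ halts after $h$ steps, and let $\ell=\liminf\xi_m$. By compactness, $\xi$ is a homeomorphism onto a closed set. So $\ell=\xi(\mathbf x)$ for a unique sequence $\mathbf x$. Every prefix of $\mathbf x$ occurs in $\mathbf e$ infinitely often, and hence with bounded gaps. By Lemma 6.2(3), it suffices to show that $S^0_m\le\ell<S^1_m$ for large $m$.

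*The case $\chi=0$.* The sequence $S^0_m$ is non-decreasing. Assume that it eventually exceeds $\ell+2\epsilon$ for some $\epsilon>0$. Wherever a sufficiently long prefix of $\mathbf x$ occurs, the code is less than $\ell+\epsilon$. So $\sigma_m\ge\epsilon$ on an infinite set of indices whose gaps are bounded by some $g$.

Let $\bar N=\max_eN(e)$. Since $\chi=0$, we have $a_m\ge\max(\sigma_m,a_{m+1})/\bar N$. Hence, at every index $m$ of this set, $a_{m+1}\ge\epsilon\bar N^{-g}$, and so $\pi_m\ge\epsilon\bar N^{-g}$. As $S^0_{m+1}-S^0_m=\pi_m/N_m$, the sequence $S^0$ is unbounded, a contradiction. Thus $S^0_m\le\ell$ for all $m$.

*The case $\chi=1$.* We first claim that $\mathbf x$ is not periodic. A word that occurs infinitely often in $\mathbf e$ occurs in every sufficiently long factor of $\mathbf e$, and therefore in $\mathbf x$. If $\mathbf x$ had period $p$, every such word of length $p+1$ would have equal first and last letters. Then $e_{m+p}=e_m$ for all large $m$, contrary to the assumption.

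Hence $\mathbf x$ has a prefix $y$, longer than $h+1$, that has no period $p\le h+1$. Any two occurrences of $y$ are at least $h+2$ positions apart. Choose $0<\eta\le1$ such that every sequence whose code is within $\eta$ of $\ell$ starts with $y$. Choose $m_0$ such that $\xi_m>\ell-\eta$ for all $m\ge m_0$.

We construct an admissible solution on this tail with the constant value $S_m=\ell+\eta$. Call $m$ a *restart* if $\sigma_m>0$. At a restart, $y$ occurs at position $m+1$. So restarts are at least $h+2$ apart. For each restart $m$ and each $0\le n\le h$ with $m-n\ge m_0$, let
$$\kappa=\frac{\sigma_m}{N_{m-n}\cdots N_m},\qquad z_{m-n}=(\kappa w^{(n)},0),\qquad a_{m-n}=\kappa.$$
Let $z$ and $a$ be zero at all other indices.

By the spacing, $z_{m+1}=0$ and $a_{m+1}=0$ at every restart $m$. The first two equations of (8) therefore hold at $m$. They hold at $m-1,\dots,m-h$ because $\sigma=0$ there and $M$ does not halt before step $h$. They hold at $m-h-1$ because it is not a restart, $\Psi(w^{(h)})=0$, and $\mathrm{out}(z_{m-h})=a_{m-h}$. At the remaining indices both sides are zero.

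Finally, $\min(\sigma_m,a_{m+1})=0$ at every index, and $\ell+\eta\le2\le2\Theta c_m$. So $\pi_m=0$, and the third equation holds too. Lemma 6.2(2) gives $S^1_m\ge\ell+\eta$ for $m\ge m_0$. ∎

Combining the two reductions gives the classification.

**Theorem 6.4.** *Fix a moderate schedule with radical rates. Its comparison problem is decidable if and only if the schedule is ultimately periodic. The undecidability holds already for games of out-degree at most $3$.*

*Proof.* Radical rates are algebraic, so Proposition 2.2 covers ultimately periodic schedules. If the schedule is not almost periodic, apply Theorem 5.3 and compare $v_0$ with the target.

Suppose that the schedule is almost periodic but not ultimately periodic. Given $M$, construct the game of Lemma 6.2. For each $t_0$, the sequence $\mathbf e$ is the output of a finite-state transducer that reads the schedule. It is therefore almost periodic, by Theorem 2.3.

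For at least one $t_0\in\{0,\dots,D-1\}$, the sequence $(\lambda_{t_0+L+mD})_{m\ge0}$ is not ultimately periodic, since otherwise the schedule would be. This sequence is the third component of $\mathbf e$, so for this $t_0$ the sequence $\mathbf e$ is not ultimately periodic either.

By Lemmas 6.2 and 6.3, $M$ halts if and only if $Y_{t_0}(r^1)>Y_{t_0}(r^0)$ for some $t_0<D$. These are the values at time $0$ of the $t_0$-fold delays of $r^1$ and $r^0$. Thus $D$ instances of the comparison problem decide whether $M$ halts. ∎

The rates $0$ and $\frac14$ are radical. The Thue–Morse and Fibonacci sequences are not ultimately periodic and have no runs of length three. So both have an undecidable comparison problem when used as schedules over $\{0,\frac14\}$.

## 7 Discussion and Future Research

Existence and computability of thresholds, both established in [2], respond very differently to a changing rate. Existence holds under every schedule. Computability, among moderate schedules, requires almost periodicity. With radical rates, exact comparison extends precisely to the ultimately periodic ones. For a computable schedule with rational rates, the lower bound of Theorem 5.3 is tight: the functions $f^n$ make the condition $\mathsf{Th}(v)<\frac12$ recursively enumerable.

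Two cases remain open. First, we have not classified almost periodic schedules over non-radical rates, such as the Fibonacci schedule over $\{0,\frac18\}$. Our construction needs a register that keeps its value exactly, and we do not know how to obtain one there. Second, in the almost periodic case our reduction compares two thresholds whose difference may be extremely small. It does not rule out approximating thresholds, or comparing them with a given rational number.

It would also be interesting to know whether out-degree $2$ suffices. Our constructions use a third successor only in the gates for maximum and minimum.
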